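# A sharp threshold in coupling action for quantum Ising machines on the Wishart planted ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising machines may gain from quantum coherence, non-gradient dynamics or optimized control. We bound these gains for the Wishart planted ensemble, a benchmark with $N$ spins, $\alpha N$ patterns and a hidden ground state. We allow any quantum machine whose Hamiltonian is linear in the couplings, with arbitrary instance-independent drivers, ancillas, measurements and feedback. We charge only for its coupling action, the time integral of the strength of the coupling term. For every fixed $0<\alpha<1$, a machine with action at most $cN^2/\log^2N$ reaches a given extensive overlap with the planted state with probability at most $e^{-cN}$. For a quantum annealer with bounded coupling amplitude, this covers run times up to order $N/\log^2N$. The bound on the action is optimal up to the factor $\log^2N$, and for $\alpha>1$ an action $O(N\log N)$ suffices. No complexity-theoretic assumption is used. The proof splits the state of the machine into symmetry sectors of the disorder and finds a barrier between them.

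## I. Coherence and control in analog computing

Ising machines search for low-energy spin configurations by letting a physical system evolve under the couplings of the problem [1]. Coherent Ising machines (CIMs), quantum annealers and solvers with chaotic feedback [2] do this in very different ways. When one of them fails, it is natural to ask whether a better design would have succeeded.

Ghimenti, Sriram, Yamamura, Mabuchi and Ganguli [3] studied such a failure in the Wishart planted ensemble (WPE) of Hamze *et al.* [4]. Using replica calculations and simulations, they found that the annealed CIM recovers the planted state when the pattern density $\alpha$ exceeds one. A spectral method succeeds there too. Below that density, their simulated machine stays unaligned. Their model is a classical gradient flow, and they raise non-gradient dynamics and optimal control as directions for further work. The WPE has also been suggested as a test for nonstoquastic quantum drivers [4].

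We show that the threshold $\alpha=1$ persists for every quantum machine that couples linearly to the instance and stays below a nearly quadratic budget of coupling action. The table gives the least action needed to reach any fixed overlap per spin in $(0,1)$ with high probability.

| Pattern density | Least coupling action |
|---|---|
| $\alpha>1$ | at most $CN\log N$ |
| $0<\alpha<1$ | between $cN^2/\log^2N$ and $CN^2$ |

An action of order $N^2$ is enough to read out the whole coupling matrix. Below the threshold, coherent control therefore saves at most logarithmic factors in action over reading the matrix and searching exhaustively.

Earlier evidence for hardness in closely related problems comes from low-degree polynomials [5] and sum-of-squares relaxations [6]. Lattice reduction evades such bounds when noiseless data can be read to high precision [7], so the mode of access matters. Unconditional classical bounds are known for first-order methods with a fixed number of steps [8], and for adaptive queries to spiked matrices [9,10]. The closest quantum results that we know treat variational circuits of constant depth on spiked tensors [11], circuits of logarithmic depth [12], and linear algebra with matrix-vector queries [13]. We know of no earlier bound at the threshold of a planted Ising model that allows arbitrary drivers and polynomially long coherent evolution.

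Charging for the strength of an oracle Hamiltonian goes back to Ref. [14]. We use the polynomial dependence of a quantum state on its input [15], and the idea of tracking what an algorithm knows through symmetry sectors of the input [16,17]. The new ingredient is a pair of estimates on the weights of these sectors, precise enough to reach every $\alpha<1$.

Section II defines the machines. Section III gives a heuristic argument and states the results. Section IV introduces the sectors, Sec. V derives the barrier, and Sec. VI applies it to the dynamics. Section VII discusses open questions. The appendices prove the technical estimates.

## II. Model

Draw $\mathbf t$ uniformly from $\{\pm1\}^N$. Let $\mathbf w^1,\dots,\mathbf w^M$, with $M=\lfloor\alpha N\rfloor$, be independent centered Gaussian vectors with covariance $\frac{N}{N-1}(I-\mathbf t\mathbf t^T/N)$. The WPE couplings are

$$J=\tilde J-\operatorname{diag}\tilde J,\qquad \tilde J=-\frac1N\sum_{r=1}^M\mathbf w^r(\mathbf w^r)^T. \tag{1}$$

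The configurations $\pm\mathbf t$ minimize the Ising energy $-\frac12\mathbf s\cdot J\mathbf s$.

A *machine* consists of a separable Hilbert space $\mathcal H$, an initial state, a Hamiltonian

$$H(\tau)=H_0(\tau)+\sum_{i,j}J_{ij}B_{ij}(\tau),\qquad 0\le\tau\le T, \tag{2}$$

and a final projective measurement $\{E_{\mathbf s}\}$ with outcome $\mathbf s\in\{\pm1\}^N$. The instance enters only through the coefficients $J_{ij}$. The driver $H_0$ may generate any unitary evolution, including instantaneous gates. The $B_{ij}$ are bounded, self-adjoint and piecewise continuous in time. Let $h(\tau)$ satisfy $\|\sum_{ij}K_{ij}B_{ij}(\tau)\|\le h(\tau)\|K\|$ in operator norm, for all real symmetric $K$. The *coupling action* is

$$\mathcal A=\int_0^T h(\tau)\,d\tau. \tag{3}$$

Enlarging $\mathcal H$ accommodates random choices, intermediate measurements, feedback and instance-independent loss. Memory and computation are free. Here are three examples.

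*Quantum annealers.* Take $B_{ij}=-\frac12\gamma(\tau)Z_iZ_j$ with $|\gamma|\le1$, and any driver or catalyst. Then $\mathcal A\le NT/2$. Alternating-operator circuits with bounded angles are included, with $T$ proportional to the depth.

*Optical networks.* Take the coupling $\sum_{ij}J_{ij}a_i^\dagger a_j$, with the total photon number cut off at $\bar nN$. Then $\mathcal A\le\bar nNT$, whatever the gain and the nonlinearity.

*Measurement feedback.* In one round trip the machine chooses $\mathbf x$ with $|\mathbf x|^2\le N$. It receives $J\mathbf x+\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and $0<\sigma\le1$. To realize this, prepare $N$ Gaussian modes with position variance $\sigma^2$ and momenta $\mathbf p$. Apply the Hamiltonian $\mathbf p\cdot J\mathbf x\,\mathbf 1\{|\mathbf p|\le2\sqrt N/\sigma\}$ for unit time and measure the positions. The action is $2N/\sigma$. By a chi-squared tail bound, the cutoff changes the state by at most $2e^{-3N}$.

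## III. Heuristics and phase diagram for recovery

Write $\tilde J=O\Lambda O^T$. For $\alpha<1$, the kernel of $\Lambda$ has dimension about $(1-\alpha)N$. Planting means that $O$ sends a random unit vector $u$ of this kernel to $\mathbf t/\sqrt N$.

Consider first a classical machine that has explored a subspace of dimension $o(N)$. Without planting, this subspace captures a small fraction $Q$ of $|\mathbf t|^2$ with probability about $e^{-NQ/2}$. It captures the same fraction of $Ou$ with probability at most about $e^{-(1-\alpha)NQ/2}$. Planting identifies the two vectors, which raises the joint probability by about $e^{NQ/2}$. A factor $e^{-(1-\alpha)NQ/2}$ remains, so the machine is unlikely to pass through small positive values of $Q$.

A quantum machine has no explored subspace. It can probe exponentially many directions in superposition and later erase its record of them. The proof finds exact quantum counterparts of the three factors above, and gives the following result.

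**Theorem 1.** *Fix $0<\alpha<1$ and $0<\delta\le1$. There is $c=c(\alpha,\delta)>0$ such that, for all large $N$, every machine of the form (2) with $\mathcal A\le cN^2/\log^2N$ satisfies*

$$\mathbb P\big(|\mathbf s\cdot\mathbf t|\ge\delta N\big)\le e^{-cN}.$$

*The probability is over the instance and the measurement.*

The exponential bound also limits restarts and instance-specific tuning.

**Corollary 2.** *In the setting of Theorem 1, fix any family of at most $e^{cN/3}$ machines obeying the action bound. With probability at least $1-e^{-cN/3}$ over the instance, each of them reaches overlap $\delta N$ with probability at most $e^{-cN/3}$.*

This follows from Markov's inequality applied to the sum of the success probabilities. Thus a schedule may be tuned to the instance with a small extensive number of bits, and exponentially many independent runs are still needed.

The upper bounds are elementary and are proved in Appendix D. Part (b) is the power method, which here is the linearized CIM.

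**Proposition 3.** *Fix $\alpha>0$ and $0<\delta<1$. A measurement-feedback machine with small constant $\sigma$ reaches $|\mathbf s\cdot\mathbf t|\ge\delta N$ with probability tending to one, using (a) action $O(N^2)$ and exhaustive search, for any $\alpha$; (b) action $O(N\log N)$, if $\alpha>1$.*

## IV. Symmetry sectors of the machine state

Except in Appendix D, we now assume $\alpha<1$.

### A. A hidden unitary matrix

Set $n=\lceil N/2\rceil$ and $d=\lfloor(1-\alpha)n/2\rfloor$, and identify $\mathbb R^{2n}$ with $\mathbb C^n$. If $N$ is odd, append a zero to $\mathbf t$. Drawing the patterns in $\mathbb R^{2n}$, with the same formula for the covariance, gives a matrix $\tilde J'$ whose upper left $N\times N$ block is $\tilde J$.

The spectrum of $\tilde J'$ is independent of $\mathbf t$. List it in a diagonal matrix $\Lambda$ whose first $2d$ entries vanish. Given $\mathbf t$, the law of $\tilde J'$ is invariant under the orthogonal maps that fix $\mathbf t$. We may therefore write $\tilde J'=O\Lambda O^T$, where $O$ is Haar orthogonal conditioned on $Ou=\mathbf t/\sqrt N$. Here $u$ may be any unit vector of $\mathbb C^d$. We draw it from the uniform law $\nu$ on that sphere.

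Next let $O_1$ be an independent Haar orthogonal matrix, and put $\theta=O_1^T\mathbf t/\sqrt N$. Let $U$ be Haar in the unitary group $G=\mathrm U(n)$, conditioned on

$$Uu=\theta. \tag{4}$$

Then $O_1U$ has the law required of $O$. Indeed, it sends $u$ to $\mathbf t/\sqrt N$, and its law is left invariant under the stabilizer of $\mathbf t$.

We condition on $O_1$ and $\Lambda$, and write $\pi$ for the resulting law of $\theta$. The vectors $u$ and $\theta$ are independent. Outside an event of probability $e^{-N/8}$ we have $\|\Lambda\|\le9$ [18], which we assume. Then $J=J(U)$ is a polynomial of degree two in the entries of $U$ and $\bar U$, and $\|J(U)\|\le18$ on all of $G$.

### B. Sector weights

The irreducible representations $V_\lambda$ of $G$ are labeled by integer sequences $\lambda_1\ge\dots\ge\lambda_n$. We write $\dim\lambda$ for the dimension and $|\lambda|=\sum_i|\lambda_i|$. Under the stabilizer of a unit vector $\theta$, the space $V_\lambda$ splits into irreducible representations of $\mathrm U(n-1)$. Each label $\mu$ with $\lambda_i\ge\mu_i\ge\lambda_{i+1}$ for all $i$ occurs exactly once [19]. Let $\Pi^\theta_\mu$ be the corresponding projector.

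We call $S=(\lambda,\mu)$ a *sector*. The counterparts of the three factors in Sec. III are $a_\pi$, $a_\nu$ and $1/\omega$, where

$$a_\pi=\|\mathbb E_\pi\Pi^\theta_\mu\|,\qquad a_\nu=\|\mathbb E_\nu\Pi^u_\mu\|,\qquad \omega=\frac{\dim\mu}{\dim\lambda}. \tag{5}$$

A function $F:G\to\mathcal H$ has a Peter–Weyl expansion $F=\sum_\lambda\operatorname{Tr}[C_\lambda U_\lambda]$. Here $U_\lambda$ represents $U$ on $V_\lambda$, and $C_\lambda$ has entries in $\mathcal H$. For fixed $u$, the functions

$$F^u_S=\operatorname{Tr}[C_\lambda U_\lambda\Pi^u_\mu]$$

decompose $F$ orthogonally. Let $\|F\|$ be the $L^2$ norm for Haar measure, and $\|F\|_{u,\theta}$ the $L^2$ norm for the conditioned measure (4). Schur orthogonality on $G$ and on the stabilizer of $u$ gives

$$\|F^u_S\|^2=\frac{\|\Pi^u_\mu C_\lambda\|_{\rm HS}^2}{\dim\lambda},\qquad \|F^u_S\|^2_{u,\theta}=\frac{\|\Pi^u_\mu C_\lambda\Pi^\theta_\mu\|_{\rm HS}^2}{\dim\mu}.$$

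Hence, for any fixed function $F$,

$$\mathbb E_\nu\|F^u_S\|^2\le a_\nu\|F\|^2, \tag{6}$$

$$\mathbb E_\pi\|F^u_S\|_{u,\theta}^2\le\frac{a_\pi}{\omega}\|F^u_S\|^2,\qquad \|F^u_S\|^2_{u,\theta}\le\frac1\omega\|F^u_S\|^2. \tag{7}$$

Equation (7) holds for each $u$ separately, so there $F$ may depend on $u$.

Call two sectors *neighbors* if their labels $\lambda$, and also their labels $\mu$, are within $\ell^1$ distance two. Multiplication by an entry of $U$ or $\bar U$ tensors with the defining representation or its conjugate. This moves each label by at most one. Multiplication by $J_{ij}(U)$ therefore connects only neighbors.

### C. A coordinate for progress

Fix a small constant $\epsilon>0$ and put $k=\lfloor\epsilon^2n/\log n\rfloor$. Below, $n$ is large in terms of all fixed parameters, and the constants in $O(\cdot)$ are absolute.

A sector is *admissible* if $|\lambda|\le k^2$. It is then described by four integer partitions of size at most $k^2$, so there are $e^{O(k)}$ admissible sectors. In such a sector, $|\lambda_i|\le k$ for $k\le i\le n-k+1$. Define

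$$y_i=\lambda_i-i+2k+1,\qquad z_i=\mu_i-i+2k.$$

Then $y_i>z_i\ge y_{i+1}$ and $0\le z_k\le2k$.

The set $X^+$ of *upper defects* consists of the integers $x$ with $z_i<x<y_i$ for some $i\le k$. The set $X^-$ of *lower defects* is the set of upper defects of the dual sector, $\lambda^*_i=-\lambda_{n+1-i}$ and $\mu_i^*=-\mu_{n-i}$. Their multiset union $X$ consists of positive integers, each occurring at most twice. For $s>0$ put

$$\Gamma_s=\sum_{x\in X}\log\Big(1+\frac sx\Big),\qquad q_s=\sum_{x\in X}\frac1{x+s}. \tag{8}$$

We write $\Gamma_s^\pm$ for the sums over $X^\pm$. Note that $sq_s\le\Gamma_s$. For $s\le n$, the values of $\Gamma_s$ at admissible neighbors differ by at most $4\log(1+n)$.

The quantity $\Gamma_n/n$ plays the role of $Q$. Appendix A proves the following bounds.

**Lemma 4.** *(a) Every admissible sector has $\log(1/\omega)\le\Gamma_n+O(\epsilon^2n)$.*

*(b) Every sector of $\mathrm U(n')$ with $n'\le n$ and $\lambda_1-\lambda_{n'}\le D$ has $1/\omega\le\binom{n+D}{D}^2$.*

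## V. A barrier between sectors

The two main estimates are proved in Appendices B and C.

**Proposition 5.** *If $\epsilon\le(1-\alpha)/6$, every admissible sector with $\Gamma_n\le2\epsilon n$ satisfies*

$$\log a_\nu\le-\tfrac12\Gamma_d+O(\epsilon^2n).$$

**Proposition 6.** *For each $\eta>0$ there are $q_0>0$ and $C_\eta$ with the following property. Suppose that $\epsilon\le q_0$, that the sector is admissible with $\Gamma_n\le2\epsilon n$, and that $s\in[\epsilon^2n,n/2]$ satisfies $q_s\le q_0$. Then*

$$\log(a_\pi/\omega)\le\Gamma_s+\eta nq_s^2+C_\eta\epsilon^2n.$$

We combine them on the *shell* of admissible sectors with $\epsilon n/2\le\Gamma_n\le2\epsilon n$.

**Proposition 7.** *Let $\epsilon$ be small enough in terms of $\alpha$, and set $b=(1-\alpha)\epsilon/[200\log(1/\epsilon)]$. Any neighbors $S,S'$ in the shell satisfy*

$$a_\nu(S)\,\frac{a_\pi(S')}{\omega(S')}\le e^{-bn}. \tag{9}$$

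*Proof.* Until the last step, all quantities refer to $S'$. Defects $x\le\epsilon^2n$ contribute $O(\epsilon^2n\log(1/\epsilon))\le\epsilon n/4$ to $\Gamma_n$. Every other defect has $\log(1+n/x)\le3\log(1/\epsilon)\,n/(x+n)$. Hence

$$\frac{\epsilon}{12\log(1/\epsilon)}\le q_n\le2\epsilon. \tag{10}$$

Put $\kappa=(1-\alpha)/700$, and let $s$ be the unique positive solution of $s=\kappa nq_s$. By (10), $s<n$. Define

$$m=sq_s=\kappa nq_s^2=\frac{s^2}{\kappa n}.$$

Since $m\le\Gamma_n\le2\epsilon n$, we have $q_s\le\sqrt{2\epsilon/\kappa}$ and $s\le\sqrt{2\kappa\epsilon}\,n\le d/32$. Also $s\ge\kappa nq_n\ge\epsilon^2n$. Proposition 6 therefore applies, and we use it with $\eta=\kappa/4$.

A defect $x$ contributes

$$g(x)=\log\frac{x(x+d/2)}{(x+s)^2}$$

to $\Gamma_{d/2}-2\Gamma_s$. Let $x_0=16s^2/d$. Then $x_0\le s$, and $x_0\le m/14$ because $d\ge(1-\alpha)n/3$. For $x\ge x_0$, the inequality $\log v\ge1-1/v$ gives

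$$g(x)\ge\frac{d/2-2s-s^2/x}{x+d/2}\ge\frac34\,\frac{s}{x+s}.$$

For $x<x_0$ we have $g(x)\ge\log(x/x_0)$. These small defects contribute at least $-2x_0$ to $\sum g$, and at most $2x_0$ to $m$. Thus

$$\Gamma_{d/2}-2\Gamma_s\ge\tfrac34(m-2x_0)-2x_0\ge m/2.$$

We also have $\Gamma_d-\Gamma_{d/2}\ge dq_n/2$. Since $\eta nq_s^2=m/4$, Proposition 6 gives

$$\log(a_\pi/\omega)\le\tfrac12\Gamma_d-\tfrac14dq_n+C_\eta\epsilon^2n.$$

Now add the bound of Proposition 5 for $S$. The terms $\Gamma_d/2$ cancel up to $O(\log n)$. By (10), $dq_n/4\ge(1-\alpha)\epsilon n/[144\log(1/\epsilon)]$. For small $\epsilon$ this yields (9). ∎

## VI. Dynamics of the machine

We now prove Theorem 1. Choose $\epsilon\le\delta^2/10$ small enough for Proposition 7, and assume $\mathcal A\le k^2/300$.

### A. Confinement

In the interaction picture of $H_0$, the state obeys $i\partial_\tau\psi=V\psi$. Here $V(\tau,U)$ is a polynomial of degree two in $U$ and $\bar U$, with operator norm at most $18h(\tau)$. The initial state does not depend on $U$, and $\psi(\tau,U)$ is a unit vector for every $U\in G$.

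The $j$th term of the Dyson series has degree at most $2j$, so it contains only labels with $|\lambda|\le2j$. Its norm is at most $(18\mathcal A)^j/j!$, which is at most $2^{-j}$ for $j\ge k^2/3$. Therefore

$$\|\psi^u_S\|\le2^{1-k^2/3}\qquad\text{if }|\lambda|\ge k^2-3. \tag{11}$$

Let $\mathcal U$ be the set of sectors with $|\lambda|\le k^2-2$ and $\Gamma_n\le\epsilon n$. It contains the trivial sector. Its members and their neighbors are admissible, and by Lemma 4 they have $1/\omega\le e^{3\epsilon n}$ for small $\epsilon$.

Put $\varphi=\sum_{S\in\mathcal U}\psi^u_S$. Then $\varphi(0)=\psi(0)$, and

$$i\partial_\tau\varphi=V\varphi+f,\qquad f=\sum_{(S,S')}\pm(V\psi^u_S)^u_{S'}. \tag{12}$$

The sum runs over ordered pairs of neighbors with exactly one member in $\mathcal U$. Every term in (12) is a polynomial, so the equation holds at every $U$. In particular, it holds on the null set (4).

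Write $\|F\|_{\rm pl}^2=\mathbb E_\nu\mathbb E_\pi\|F\|_{u,\theta}^2$ for the norm under the planted law. The evolution is unitary for each $U$, so Duhamel's formula and Minkowski's inequality give

$$\|\psi(T)-\varphi(T)\|_{\rm pl}\le\int_0^T\|f\|_{\rm pl}\,d\tau.$$

By (7), each term of $f$ obeys

$$\|(V\psi_S^u)^u_{S'}\|^2_{\rm pl}\le(18h)^2\,\frac{a_\pi(S')}{\omega(S')}\,\mathbb E_\nu\|\psi^u_S\|^2.$$

Suppose that the member of the pair outside $\mathcal U$ has $\Gamma_n>\epsilon n$. Then both members lie in the shell. The function $\psi$ does not depend on $u$, so (6) and (9) bound the right side by $(18h)^2e^{-bn}$. Otherwise both members have $|\lambda|\ge k^2-3$, and (11) gives a smaller bound. There are $e^{O(k)}$ pairs, so

$$\|\psi(T)-\varphi(T)\|_{\rm pl}\le e^{-bn/3}. \tag{13}$$

### B. Readout

The measurement remains independent of the instance in the interaction picture. Let $E_\theta$ be the sum of the $E_{\mathbf s}$ with $|\mathbf s\cdot\mathbf t|\ge\delta N$. By Hoeffding's inequality, a fixed $\mathbf s$ meets this condition with probability at most $2e^{-\delta^2N/2}$. Apply the second bound of (7) to each function $E_{\mathbf s}\psi$. For $S\in\mathcal U$ this gives

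$$\|E_\theta\psi^u_S\|_{\rm pl}^2\le\frac{2e^{-\delta^2N/2}}{\omega}\sum_{\mathbf s}\|E_{\mathbf s}\psi\|^2\le2e^{-\delta^2N/2+3\epsilon n}.$$

Summing norms over $\mathcal U$ gives $\|E_\theta\varphi(T)\|_{\rm pl}\le e^{-\delta^2N/8}$. With (13), the success probability $\|E_\theta\psi(T)\|_{\rm pl}^2$ is at most $(e^{-bn/3}+e^{-\delta^2N/8})^2$.

This bound is uniform in $O_1$ and in $\Lambda$ with $\|\Lambda\|\le9$. Averaging over both, and adding the probability $e^{-N/8}$ of the excluded event, proves Theorem 1. ∎

## VII. Outlook

The failure below $\alpha=1$ observed in Ref. [3] is shared by all machines of the form (2) with action at most $cN^2/\log^2N$. Within this budget, changing the nonlinearity, the schedule or the quantum driver does not remove it.

The scope of the theorem has three limits. First, it makes no claim about longer runs. By Proposition 3, a stronger polynomial bound would have to restrict the controls. Second, a noiseless, infinitely precise matrix-vector product has infinite action, so classical machines are covered only with readout noise. Third, controls that depend nonlinearly on individual couplings, such as the memory dynamics of Ref. [20], lie outside Eq. (2).

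It remains open whether the factor $\log^2N$ can be removed, and how much action is needed at $\alpha=1$. It would also be useful to find the best exponent in the success probability, since coherence could still improve that exponent.

## Appendix A: Dimensions and transition probabilities

### 1. Standard formulas

We use Weyl's formula $\dim\lambda=\prod_{i<a}(y_i-y_a)/(a-i)$ and Pieri's rule [19]. The latter states that $V_\lambda\otimes\operatorname{Sym}^m\mathbb C^n$ is the sum, without multiplicity, of the $V_{\lambda'}$ with $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda'_n\ge\lambda_n$ and $\sum_i(\lambda_i'-\lambda_i)=m$. The conjugate representation lowers entries in the same way.

We also use the reduced Wigner coefficients of $\mathrm U(n)$ [21]. Let $v$ be a unit vector in the range of $\Pi_\mu^\theta$. The components of $v\otimes\theta$ in $V_{\lambda+e_i}$ and of $v\otimes\bar\theta$ in $V_{\lambda-e_i}$ have squared norms

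$$p_i^+=\frac{\prod_{a<n}(y_i-z_a)}{\prod_{a\ne i}(y_i-y_a)},\qquad p_i^-=\frac{\prod_{a<n}(y_i-1-z_a)}{\prod_{a\ne i}(y_i-y_a)}. \tag{A1}$$

These components still have type $\mu$, because the stabilizer fixes $\theta$. We sum such coefficients by partial fractions, as in Kerov's work on interlacing sequences [22].

Two elementary bounds are needed. For a set $Y$ of positive integers, an integer $0\le j\le2k$ and $s\le n$, telescoping gives

$$0\le\sum_{x\in Y}\Big[\log\Big(1+\frac sx\Big)-\log\Big(1+\frac s{x+j}\Big)\Big]\le2k\log(1+n). \tag{A2}$$

Next let $\Delta(y)=\prod_{i<a\le k}(y_i-y_a)$. In an admissible sector, integers $y'_i$ with $z_i<y_i'\le y_i$ satisfy

$$n^{-2k}\le\Delta(y)/\Delta(y')\le n^{2k}. \tag{A3}$$

Indeed, for $a>i+1$ we have $y_i'-y_a'\ge y_{i+1}-y_a$ and $y_i-y_a\ge y_i'-y_{a-1}'$. Each comparison leaves at most $k$ unmatched factors on each side, and all of them lie in $[1,n^2]$.

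### 2. Proof of Lemma 4

(a) First replace $\lambda_i$ by $\mu_i$ for $i\le k$. In Weyl's formula, (A3) controls the pairs $i<a\le k$. For the pairs $i\le k<a$, the ratio of old to new factors is

$$\prod_{x\in X^+}\prod_{a>k}\frac{x+1-y_a}{x-y_a}\le\prod_{x\in X^+}\Big(1+\frac n{x-z_k}\Big),$$

since these $y_a$ are distinct integers not exceeding $z_k$. By (A2), the logarithm of the dimension drops by at most $\Gamma_n^++O(k\log n)$. The dual operation on the last $k$ entries costs at most $\Gamma_n^-+O(k\log n)$.

Let $r=\lfloor n/2\rfloor$. At most $2k$ further unit moves lead to $\lambda''=(\mu_1,\dots,\mu_r,\mu_r,\dots,\mu_{n-1})$. By Pieri's rule, each changes the dimension by a factor at most $n$. In Weyl's formula for $\lambda''$, each pair avoiding position $r$ contributes no more than the matching pair for $\mu$. Hence

$$\log\frac{\dim\lambda''}{\dim\mu}\le\sum_{i\ne r}\frac{|\lambda_i''-\mu_r|}{|i-r|}=O(k\log n).$$

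Here the middle entries have $|\lambda_i''-\mu_r|\le2k$, and the outer $2k$ entries contribute $O(k^2/n)$ in total.

(b) Subtract a constant from all entries so that $\lambda_{n'}=0$. Then $j=|\lambda|-|\mu|\le D$, and $V_\lambda\subset V_{(\mu,0)}\otimes\operatorname{Sym}^j\mathbb C^{n'}$. Both $\dim\operatorname{Sym}^j\mathbb C^{n'}$ and

$$\frac{\dim(\mu,0)}{\dim\mu}=\prod_{i<n'}\frac{\mu_i+n'-i}{n'-i}$$

are at most $\binom{n+D}D$. ∎

## Appendix B: Averaging over the kernel

We prove Proposition 5. Write $(r)_m=r(r+1)\cdots(r+m-1)$.

Let $\lambda'$ arise by lowering the first $k$ entries of $\lambda$ by a total of $m$, so that $(\lambda',\mu)$ is still a sector. Let $P_{\lambda'}$ be the isotypic projector. The nonnegative quadratic form $v\mapsto\|P_{\lambda'}(v\otimes\bar u^{\otimes m})\|^2$ on $V_\lambda$ is invariant under the stabilizer of $u$. Its eigenvalue $W(\lambda')$ on type $\mu$ is the sum, over lowering paths from $\lambda$ to $\lambda'$, of the products of the $p_i^-$. The form therefore dominates $W(\lambda')\Pi_\mu^u$.

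The $\nu$-average of the projector onto $\bar u^{\otimes m}$ is $m!/(d)_m$ times the projector onto $\operatorname{Sym}^m\overline{\mathbb C^d}$. Enlarge that space to $\operatorname{Sym}^m\overline{\mathbb C^n}$. Pieri's rule and Schur's lemma then give

$$a_\nu\,W(\lambda')\le\frac{m!}{(d)_m}\,\frac{\dim\lambda'}{\dim\lambda}. \tag{B1}$$

Up to the factor (A3), $W(\lambda')\dim\lambda/\dim\lambda'$ is again a sum over paths. A step in row $i$ removes the defect $x=y_i-1$ and has weight

$$\frac{\beta_i^-}{x-z_k}\prod_{a=k}^{n-1}\frac{x-z_a}{x-y_{a+1}},\qquad \beta_i^-=\frac{\prod_{a\le k}(y_i-1-z_a)}{\prod_{a\le k,\,a\ne i}(y_i-y_a)}\ge0.$$

The product over $a$ equals $\prod_j(1-1/(x+j))$, where $j$ runs over the integers in the disjoint intervals $(-z_a,-y_{a+1}]$.

- The indices $a<n-k$ supply at most $2k$ integers, all greater than $-z_k$. They contribute at least $(x-z_k)/(x+2k)$.
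- The indices $a\ge n-k$ supply exactly the integers $x'+n-4k$ with $x'\in X^-$. They contribute at least $e^{-2q_n}\ge e^{-4\epsilon}$.

The step weight is thus at least $e^{-4\epsilon}\beta_i^-/(x+2k)$. With $\mu$ fixed, define

$$\mathcal LF(\lambda)=\sum_{i\le k}\frac{\beta_i^-}{y_i-1+2k}F(\lambda-e_i),\qquad \Phi_r=\prod_{x\in X^+}\Big(1+\frac r{x+2k}\Big).$$

Forbidden steps have $\beta_i^-=0$, so $\mathcal L^m1$ vanishes for large $m$. Evaluate the partial fraction expansion

$$\prod_{x\in X^+}\frac{\zeta-x+1}{\zeta-x}=1+\sum_{i\le k}\frac{\beta_i^-}{\zeta-y_i+1}$$

at $\zeta=-2k-r$. This gives $(1-\mathcal L)\Phi_r=\Phi_{r-1}$. Hence, for positive integers $r$,

$$\Phi_r=\sum_{m\ge0}\frac{(r)_m}{m!}\mathcal L^m1.$$

Normalize the terms at $r=d$ to a probability distribution on $m$. Its mean is

$$d(\Phi_{d+1}/\Phi_d-1)\le d(e^{q_d}-1)\le4\epsilon n,$$

because $q_d\le2\epsilon n/d\le1$. Jensen's inequality yields

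$$\sum_m\frac{(d)_m}{m!}e^{-4\epsilon m}\mathcal L^m1\ge\Phi_d\,e^{-16\epsilon^2n}.$$

Divide (B1) by its right side and sum over the at most $n^{2k}$ choices of $\lambda'$. With (A2) and (A3), we obtain

$$\log a_\nu\le-\Gamma_d^++O(\epsilon^2n).$$

The dual sector has the same value of $a_\nu$, so the bound also holds with $\Gamma_d^-$. Averaging the two bounds proves the proposition. ∎

## Appendix C: Averaging over binary vectors

We prove Proposition 6, decreasing $q_0$ as needed.

### 1. Coherent states

We use the coherent states $gv_\lambda$ [23], where $g\in G$ and $v_\lambda$ is a highest-weight unit vector. Let $\vartheta$ be uniform on the unit sphere of $\mathbb C^n$, and put $p(\vartheta)=\|\Pi_\mu^\vartheta v_\lambda\|^2$. For a function $\phi\ge0$ on the sphere, the positive operator

$$\dim\lambda\int_G\phi(g^{-1}\theta)\,|gv_\lambda\rangle\langle gv_\lambda|\,dg \tag{C1}$$

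commutes with the stabilizer of $\theta$. Taking a trace shows that its eigenvalue on type $\mu$ is $\langle\phi\rangle_\lambda:=\mathbb E[\phi p]/\omega$. The operator therefore dominates $\langle\phi\rangle_\lambda\Pi_\mu^\theta$, and

$$\frac{a_\pi}\omega\le\frac{\sup_{\|v\|=1}\int\mathbb E_\pi\phi(g^{-1}\theta)\,\mathsf m_v(dg)}{\mathbb E[\phi p]}. \tag{C2}$$

Here $\mathsf m_v(dg)=\dim\lambda\,|\langle v,gv_\lambda\rangle|^2dg$ is a probability measure.

### 2. A lower bound on moments

Let $Q_+$ and $Q_-$ be the squared norms of the first $k$ and last $k$ coordinates of $\vartheta$, and put $Q=Q_++Q_-$. We claim that some integer $0\le\ell\le24n(q_s+\epsilon)$ satisfies

$$\mathbb E[Q^\ell p]\ge\frac{\ell!}{(n)_\ell}\exp\big[-\Gamma_s-5\epsilon\ell-O(\epsilon^2n)\big]. \tag{C3}$$

*A recursion.* Let $L=\mathrm U(k)\times\mathrm U(n-2k)\times\mathrm U(k)$. Let $Y_\lambda\subset V_\lambda$ be the irreducible $L$-module generated by $v_\lambda$. It is the joint kernel of the generators above the block diagonal. If $\phi$ depends only on $Q_\pm$, averaging over $L$ replaces the projector onto $v_\lambda$ in (C1) by the normalized projector onto $Y_\lambda$.

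Let $\mathbb C^k$ be the span of the first $k$ coordinates. The same generators annihilate $Y_\lambda\otimes\mathbb C^k$, so this space equals $\bigoplus_{i\le k}Y_{\lambda+e_i}$. Apply this decomposition to $v\otimes\theta$, with $v$ of type $\mu$, and use (A1). The result is

$$\langle Q_+\phi\rangle_\lambda=\sum_{i\le k}r_i\langle\phi\rangle_{\lambda+e_i},\qquad r_i=p_i^+\,\frac{\dim\lambda}{\dim(\lambda+e_i)}\,\frac{\dim Y_{\lambda+e_i}}{\dim Y_\lambda}. \tag{C4}$$

Forbidden steps have $p_i^+=0$ and are omitted. The dual recursion handles $Q_-$ by lowering the last $k$ entries. Weyl's formula gives

$$r_i=\frac{\beta_i^+}{y_i-z_k}\prod_{j}\frac{y_i+j}{y_i+j+1},\qquad \beta_i^+=\frac{\prod_{a\le k}(y_i-z_a)}{\prod_{a\le k,\,a\ne i}(y_i-y_a)}\ge0.$$

Here $j$ runs over the integers in the disjoint intervals $[-z_a,-y_{a+1}]$, for $k\le a<n$.

The integers $j<n$ contribute at least $(y_i-z_k)/(y_i+n)$. Those with $j\ge n$ come from $a\ge n-k$. Apart from at most $k$ left endpoints, they have the form $x'+n-4k$ with $x'\in X^-$. They contribute at least $e^{-k/n-2q_n}\ge e^{-5\epsilon}$. If the last $k$ entries have already been lowered by a total of $m'$, there are $m'$ additional integers. In that case

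$$r_i\ge e^{-5\epsilon}\frac{\beta_i^+}{y_i+n+m'}.$$

For $n'\ge n$, define $Z_m^+(n')=\mathcal R^m1$, where

$$\mathcal RF(\lambda)=\sum_{i\le k}\frac{\beta_i^+}{y_i+n'}F(\lambda+e_i).$$

Define $Z_m^-$ dually. Applying the dual recursion $m'$ times, and then (C4) $m$ times, gives

$$\langle Q_+^mQ_-^{m'}\rangle_\lambda\ge e^{-5\epsilon(m+m')}Z_{m'}^-(n)\,Z_m^+(n+m'). \tag{C5}$$

*Its solution.* Put $A=X^+\cup\{z_1,\dots,z_k\}$. Raising row $i$ adds $y_i$ to $A$. Let $\Psi_r=\prod_{x\in A}(x+n')/(x+n'+r)$. Evaluating

$$\prod_{x\in A}\frac{\zeta-x}{\zeta-x-1}=1+\sum_{i\le k}\frac{\beta_i^+}{\zeta-y_i}$$

at $\zeta=-n'-r$ gives $(1-\mathcal R)\Psi_r=\Psi_{r+1}$.

Let $-\log(1-\xi)$ be a sum of independent exponential variables with rates $x+n'$, $x\in A$. Then $(1-\mathcal R)^r1=\Psi_r=\mathbb E(1-\xi)^r$ for all integers $r\ge0$. Hence $Z_m^+(n')=\mathbb E\xi^m$, and

$$\sum_{m\ge0}\frac{(n'-s)_m}{m!}Z_m^+(n')=\prod_{x\in A}\frac{x+n'}{x+s}\ge e^{\Gamma_n^+-\Gamma_s^+}.$$

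Under these weights, normalized, the mean of $m$ is

$$(n'-s)\Big[\prod_{x\in A}\frac{x+s}{x+s-1}-1\Big]\le4n'(q_s+\epsilon),$$

where we used $k/s\le\epsilon$. Suppose $n'\le2n$. By Markov's inequality, some $m\le8n'(q_s+\epsilon)\le n$ satisfies

$$\frac{(n')_m}{m!}Z_m^+(n')\ge\frac{e^{\Gamma_n^+-\Gamma_s^+}}{2(n+1)}.$$

Choose $m'$ in this way for $Z^-$ with $n'=n$. Then choose $m$ for $Z^+$ with $n'=n+m'$, and set $\ell=m+m'$. We have $Q^\ell\ge\binom\ell mQ_+^mQ_-^{m'}$ and $(n)_{m'}(n+m')_m=(n)_\ell$. Equation (C5) and Lemma 4(a) now give (C3).

### 3. Long rows

Let $\rho\in(0,1/4]$ be a constant, fixed in the next subsection, and put $D=\lfloor\rho n\rfloor$. Call an index $i$ *long* if $|\lambda_i|>D$. Long indices lie among the first and last $k$. Let $Q_{\rm L}$ be the squared norm of the long coordinates of $\vartheta$. We claim that

$$p(\vartheta)\le\omega^{-1}2^ke^{-\rho nQ_{\rm L}/5}. \tag{C6}$$

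By duality, assume that the indices with $\lambda_i>D$ carry at least half of $Q_{\rm L}$. For $k<j\le D$, let $c_j=\#\{i:\lambda_i\ge j\}\le k$. Embed $V_\lambda$ in

$$V_{\lambda'}\otimes\bigotimes_{k<j\le D}\wedge^{c_j}\mathbb C^n,\qquad \lambda'=\lambda-\sum_j(e_1+\dots+e_{c_j}),$$

so that $v_\lambda$ is the product of the highest-weight vectors. Let $\hat N$ count the exterior factors in which the mode $\vartheta$ is occupied. In the state $v_\lambda$, it is a sum of $D-k$ independent Bernoulli variables with means in $[Q_{\rm L}/2,Q_+]$.

The compression of $2^{\hat N}$ to $V_\lambda$ commutes with the stabilizer of $\vartheta$. Let $K$ be its eigenvalue on type $\mu$. The normalized trace of the compression is at least $\omega K$, so

$$\omega K\le\mathbb E\langle v_\lambda,2^{\hat N}v_\lambda\rangle\le\mathbb E(1-Q_+)^{-D}=\prod_{j=1}^k\frac{n-j}{n-j-D}\le2^k.$$

Cauchy–Schwarz gives

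$$p\le K\langle v_\lambda,2^{-\hat N}v_\lambda\rangle\le Ke^{-(D-k)Q_{\rm L}/4},$$

which proves (C6).

Set $B=40/\rho$ and choose

$$\phi=Q^\ell\,\mathbf 1\{Q_{\rm L}\le B\epsilon\}.$$

We have $\mathbb EQ^\ell=(2k)_\ell/(n)_\ell\le n^{2k}\ell!/(n)_\ell$. By (C6) and Lemma 4(a), the indicator removes at most $e^{-5\epsilon n}\ell!/(n)_\ell$ from $\mathbb E[Q^\ell p]$. The right side of (C3) is at least $e^{-4\epsilon n}\ell!/(n)_\ell$. Thus (C3) also holds for $\mathbb E[\phi p]$.

### 4. An upper bound on binary moments

Fix a small $\eta'>0$. We show that, for suitable $\rho$ and $q_0$ and uniformly in $v$,

$$\int\mathbb E_\pi\phi(g^{-1}\theta)\,\mathsf m_v(dg)\le\Big(\frac\ell{en}\Big)^\ell\exp\Big[-(1-2\eta')\frac{\ell^2}{2n}+C_{\eta'}\epsilon^2n\Big]. \tag{C7}$$

The case $\ell=0$ is trivial. Take a $1/n$-net of the unit sphere in the $2k$ outer coordinates, with at most $(3n)^{4k}$ points. If $f$ is the net point closest to the normalized outer part of $\vartheta$, then $Q^\ell\le O(1)\,(\operatorname{Re}\langle f,\vartheta\rangle)^{2\ell}$.

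Write $\operatorname{Re}\langle f,g^{-1}\theta\rangle=\mathbf h\cdot\mathbf t/\sqrt N$, where $\mathbf h=O_1gf$ is a unit vector of $\mathbb R^{2n}$. The inequality $x^{2\ell}\le(2\ell/e^2)^\ell e^{\sqrt{2\ell}\,|x|}$ gives

$$\mathbb E_{\mathbf t}\Big(\frac{\mathbf h\cdot\mathbf t}{\sqrt N}\Big)^{2\ell}\le O(1)\Big(\frac\ell{en}\Big)^\ell\exp\Big[-\sum_i\chi(\sqrt{2\ell}\,h_i)\Big], \tag{C8}$$

where $\chi(x)=x^2/2-\log\cosh x\ge0$. If $\ell\le e^2B\epsilon n/\rho$, then (C7) follows by dropping $\chi$ and summing over the net.

Suppose that $\ell$ is larger. The region $Q\le B\epsilon/\rho$ contributes at most $(\ell/en)^\ell e^{-\ell}$, which is small enough. On the rest of the support of $\phi$ we have $Q_{\rm L}\le\rho Q$. So we need only consider net points $f$ whose long part has norm at most $2\sqrt\rho$. For these, we show that the entries of $\mathbf h$ usually have a nearly Gaussian truncated fourth moment.

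Choose $R$ so that a standard Gaussian $Z$ has $\mathbb E\min(|Z|,R)^4\ge3-\eta'$. The function

$$\Xi(\mathbf h)=\frac1{2n}\sum_i\min(\sqrt{2n}\,|h_i|,R)^4$$

is $4R^3$-Lipschitz. Let $\mathbf h'$ be uniform on the unit sphere of a subspace of codimension at most $4k$. It can be coupled to a uniform unit vector of $\mathbb R^{2n}$ at expected distance $o(1)$. Concentration on the sphere [18] then gives $c_1=c_1(\eta')>0$ such that

$$\mathbb P\big(\Xi(\mathbf h')<3-2\eta'\big)\le e^{-2c_1n}. \tag{C9}$$

Let $G'$ be the unitary group of the coordinates that are not long. Let $f'$ be the normalized part of $f$ in those coordinates. Under $G'$, the vector $v_\lambda$ generates an irreducible representation whose label has entries in $[-D,D]$.

Condition $g\sim\mathsf m_v$ on its coset, and write $g=g_0g'$ with $g'\in G'$. The density of $g'$ is $|F|^2$, where $F$ is a matrix coefficient of that representation with $\|F\|=1$. The density of $g'f'$ at a point $\theta'$, relative to the uniform law, is $\|F\|^2_{f',\theta'}$. Components of $F$ with different stabilizer types are orthogonal in this norm. By (7) and Lemma 4(b), applied to $G'$, the density is at most

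$$\binom{n+2D}{2D}^2=e^{O(\rho\log(1/\rho))n}.$$

Fix $\rho$ so small that this is at most $e^{c_1n}$ and that $16R^3\sqrt\rho\le\eta'$. Since $|f-f'|\le4\sqrt\rho$, Eq. (C9) shows that $\Xi(\mathbf h)\ge3-3\eta'$, except with $\mathsf m_v$-probability $e^{-c_1n}$.

The function $\chi$ increases with $|x|$, and $\chi(x)\sim x^4/12$ near zero. For small $q_0$, the number $R\sqrt{\ell/n}$ is small. Outside the exceptional event we therefore have

$$\sum_i\chi(\sqrt{2\ell}\,h_i)\ge(1-\eta')\frac{\ell^2}{6n}\,\Xi(\mathbf h)\ge(1-2\eta')\frac{\ell^2}{2n}.$$

On the exceptional event we drop $\chi$ and use $e^{-c_1n}\le e^{-\ell^2/2n}$, which holds for small $q_0$. Summing (C8) over the net proves (C7).

### 5. Conclusion

Insert (C3) and (C7) into (C2), and use $\ell!/(n)_\ell\ge(\ell/en)^\ell e^{-\ell^2/2n}$. This gives

$$\log(a_\pi/\omega)\le\Gamma_s+\eta'\ell^2/n+5\epsilon\ell+C'_{\eta'}\epsilon^2n.$$

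Finally, $5\epsilon\ell\le\eta'\ell^2/n+7\epsilon^2n/\eta'$ and $\ell^2\le1152\,n^2(q_s^2+\epsilon^2)$. Taking $\eta'\le\eta/2304$ proves Proposition 6. ∎

## Appendix D: Machines that recover the planted state

We prove Proposition 3, using the standard bounds on extreme singular values of Gaussian matrices [18].

(a) Query $\mathbf x=\sqrt N\,e_i$ for $i=1,\dots,N$, at total action $2N^2/\sigma$. This yields an estimate $\hat J$ with $\|\hat J-J\|\le3\sigma$ with high probability.

For fixed $\mathbf s$ with $|\mathbf s\cdot\mathbf t|\le\delta N$, the difference

$$\mathbf t\cdot J\mathbf t-\mathbf s\cdot J\mathbf s=\frac1N\sum_r(\mathbf w^r\cdot\mathbf s)^2$$

stochastically dominates $(1-\delta^2)\chi_M^2$. We have $\mathbb P(\chi_M^2\le\zeta M)\le(e\zeta)^{M/2}$. For small constant $\zeta$, a union bound makes all these differences at least $(1-\delta^2)\zeta M$. Choose $\sigma$ so that $6\sigma N$ is smaller than this, and output a maximizer of $\mathbf s\cdot\hat J\mathbf s$.

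(b) With high probability, $J-\alpha I=\tilde J+o(1)$ in operator norm. Also $\tilde J\mathbf t=0$, and the other eigenvalues of $-\tilde J$ lie within $o(1)$ of $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$.

Take the gain $a=-\alpha+(\sqrt\alpha-1)^2/2$ and a small constant step $\tau_0$. For some constant $g_1>0$, the matrix $F=I+\tau_0(J+aI)$ has one eigenvalue above $1+g_1$, and all others in $[0,1-g_1]$. Its top unit eigenvector $\mathbf v$ is within $o(1)$ of $\pm\mathbf t/\sqrt N$.

Starting from zero, iterate $\mathbf x\leftarrow F\mathbf x+\tau_0\sigma\boldsymbol\xi$ until $|\mathbf x|^2>N$. Each step uses one round trip. In the unstopped process, $\mathbf v\cdot\mathbf x$ after $j$ steps is Gaussian with standard deviation at least $\tau_0\sigma(1+g_1)^{j-1}$. With high probability the process therefore stops within $C\log N$ steps, and we impose this as a deadline.

Throughout these steps, with high probability, the component of $\mathbf x$ orthogonal to $\mathbf v$ has norm at most $2\tau_0\sigma\sqrt N/g_1$. For small $\sigma$, the signs of the final vector thus satisfy $|\mathbf s\cdot\mathbf t|\ge\delta N$. ∎

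## References

[1] N. Mohseni, P. L. McMahon and T. Byrnes, Nat. Rev. Phys. **4**, 363 (2022).

[2] T. Leleu, Y. Yamamoto, P. L. McMahon and K. Aihara, Phys. Rev. Lett. **122**, 040607 (2019).

[3] F. Ghimenti, A. Sriram, A. Yamamura, H. Mabuchi and S. Ganguli, Phys. Rev. E **113**, 054123 (2026); arXiv:2510.21109.

[4] F. Hamze, J. Raymond, C. A. Pattison, K. Biswas and H. G. Katzgraber, Phys. Rev. E **101**, 052102 (2020).

[5] A. S. Bandeira, D. Kunisky and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS (2020).

[6] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, *Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes*, FOCS (2020).

[7] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, *Lattice-based methods surpass sum-of-squares in clustering*, COLT (2022); I. Diakonikolas and D. M. Kane, *Non-Gaussian component analysis via lattice basis reduction*, COLT (2022).

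[8] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[9] M. Simchowitz, A. El Alaoui and B. Recht, arXiv:1804.01221.

[10] P. Kacham and D. P. Woodruff, arXiv:2311.17281.

[11] L. Zhou, J. Basso and S. Mei, arXiv:2402.19456.

[12] E. Farhi, D. Gamarnik and S. Gutmann, arXiv:2004.09002; O. Al-Ghattas and D. Gamarnik, arXiv:2607.14384.

[13] A. M. Childs, S.-H. Hung and T. Li, *Quantum query complexity with matrix-vector products*, ICALP (2021).

[14] E. Farhi and S. Gutmann, Phys. Rev. A **57**, 2403 (1998).

[15] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM **48**, 778 (2001).

[16] A. Ambainis, Theory Comput. **6**, 1 (2010).

[17] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO (2019).

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

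[19] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).

[20] V. Demaurex, C. Sipling and M. Di Ventra, arXiv:2612.04236.

[21] L. C. Biedenharn and J. D. Louck, Commun. Math. Phys. **8**, 89 (1968); M. D. Gould, J. Math. Phys. **22**, 15 (1981).

[22] S. V. Kerov, Funct. Anal. Appl. **27**, 104 (1993).

[23] A. Perelomov, *Generalized Coherent States and Their Applications* (Springer, 1986).
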